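# Sharpness of symbolic bounds for every number of ordinal outcome levels: finite checks with two arms and undecidability with five

Claude

*Autonomous unpublished manuscript*

## Abstract

Symbolic bounds on the probability of benefit are often computed for one number $K$ of outcome levels at a time, and a general formula must then be guessed. We study how much such computations prove. We consider randomized studies whose assumptions and estimand involve the outcome only through its order, and cutpoint formulas, a class that contains the classical bounds.

With $m$ arms, a formula that is valid for $K\le m+2$ is valid for every $K$. A formula that is sharp for $K\le N$ is within $O(N^{-1}\log N)$ of sharp for every $K$. With two arms, sharpness up to an explicit, though large, number of levels implies exact sharpness for every $K$. If the assumptions compare the two outcomes only through equality, as with noncompliance and informative drop-out, a formula that is sharp for every $K$ exists and can be computed.

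With five arms and a categorical post-randomization variable, no algorithm can decide from the assumptions whether the classical lower bound on the probability of benefit is sharp for every $K$. The same holds for perfect trials that record only the outcome, when the number of treatments is part of the input.

*Keywords:* identifying power; noncompliance; ordinal outcome; probability of benefit; symbolic bounds; undecidability

## 1 Introduction

For an ordinal outcome, the probability of benefit, the probability of no harm and the relative treatment effect describe a treatment without assigning scores to the levels. They depend on the joint distribution of potential outcomes, so even a perfect trial only bounds them. A bound is *valid* if it always holds, and *tight*, or sharp, if it cannot be improved. One would like a single tight formula for any number $K$ of levels.

Such formulas are known in some designs. Lu et al. (2018, 2020) give them for a perfect two-arm trial. The second paper also shows that the valid bounds of Fay et al. (2018) are not tight. Kim (2014) and Huang et al. (2017) add restrictions on the joint support of the potential outcomes. For instrumental variables, Song et al. (2024) characterize the compatible joint distributions, Boushehrian et al. (2026) study analytical bounds on the average effect, and Kaido and Ponomarev (2025) derive testable implications of support restrictions.

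The general methods work with $K$ fixed (Balke and Pearl, 1997; Sachs et al., 2023; Duarte et al., 2024). So does the test of identifying power in arXiv:2612.35819. Gabriel et al. (2023) show the resulting difficulty. They prove formulas for all $K$ under confounding, but under noncompliance they compute a separate expression for each $K$ up to seven, and they leave drop-out aside. Their work raises a question about the method itself. If a formula matches the tight bound for small $K$, what follows for all $K$? Can a program ever finish the job?

We answer these questions for formulas with a bounded number of cutpoints, under assumptions and estimands that depend only on the order of the outcomes. Validity always extends from a few levels, and tightness always extends approximately. With two arms, exact tightness extends from an explicit number of levels. For a class of two-arm designs that includes noncompliance with informative drop-out, a tight formula can always be computed. With five arms, exact tightness is undecidable, even though the formula is fixed to be the bound of Lu et al. (2018) and only the assumption varies. Thus no algorithm can tell whether an assumption ever improves the lower bound on the probability of benefit.

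The proofs borrow several ideas. The approximation result uses the $\epsilon$-net argument of Haussler and Welzl (1987). Our formulas resemble the expressions used for languages closed under deletion of letters (Abdulla et al., 2004). The detection of a false computation by a weighted automaton follows Almagor et al. (2022), who reproved a theorem of Krob (1994). De Loera and Onn (2006) and Hofman and Lasota (2018) study the expressive power of three-way tables and of linear equations with ordered data. To our knowledge, the link between these questions and the tightness of causal bounds is new.

## 2 Preliminaries

Let $Z\in\{0,\ldots,m-1\}$ be the randomized arm. Let $X$ be a variable with $d$ categories recorded after randomization, and let $Y\in\{0,\ldots,K-1\}$ be the outcome, with $K\ge2$. We call $0$ and $K-1$ the *end* levels and the others *interior*. Write $X(z),Y(z)$ for the potential values under assignment to arm $z$. They are jointly independent of $Z$. The observable probabilities are
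$$p_{xy\cdot z}=\mathrm{pr}(X=x,Y=y\mid Z=z).$$

A subject's *response* is the list $r=\{(x_z,y_z)\}_z$ of potential values. Its *pattern* consists of the $x_z$ and the ordering, ties included, of $0,y_0,\ldots,y_{m-1},K-1$. There are finitely many patterns over all $K$. An *assumption* is a set of permitted patterns. An *estimand* is the mean of an integer-valued function $c(r)$ of the pattern.

A law $p$ is *compatible* if it gives the margins of a distribution $\pi$ on permitted responses. The tight lower bound is
$$\Lambda(p)=\min_\pi E_\pi\{c(r)\},$$
where the minimum is over those distributions. Upper bounds follow on replacing $c$ by $-c$. A function $F$ is *valid for $K$* if $F(p)\le\Lambda(p)$ for every compatible law with $K$ levels. It is *tight for $K$* if equality holds for every such law.

A perfect trial has $d=1$, and the three measures of benefit are
$$\psi=\mathrm{pr}\{Y(1)\ge Y(0)\},\qquad \theta=\mathrm{pr}\{Y(1)>Y(0)\},\qquad \phi=\theta+\psi-1 .$$

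Under noncompliance, $m=2$ and $X$ is the binary exposure received. The exclusion restriction says that $x_0=x_1$ implies $y_0=y_1$. The no defiers assumption says that $x_0\le x_1$. To bound one of the three measures for the exposure, let $c(r)$ be the smallest value of the contrast that agrees with $r$. An outcome that $r$ does not reveal is unrestricted, so this gives the correct tight bound. The minimum places that outcome at an end level, so $c$ depends only on the pattern.

For informative drop-out, include a missingness indicator in $X$ and record a missing outcome as $0$. Equality of $y_0$ and $y_1$ is then required only when the exposures agree and neither outcome is missing. The confounded observational study is the case $m=1$.

### 2.1 Previous bounds

Lu et al. (2018) show that in a perfect two-arm trial the tight lower bound on $\theta$ is
$$L(p)=\max_{0\le j\le K-1}\big[\mathrm{pr}\{Y(1)\ge j\}-\mathrm{pr}\{Y(0)\ge j\}\big].\tag{1}$$
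It stays valid when arms or assumptions are added, but need not stay tight. The bounds of Lu et al. (2020) on $\phi$ optimize over two cutpoints. The bounds of Gabriel et al. (2023) under confounding have no cutpoint, but treat the end levels separately.

### 2.2 Cutpoint formulas

A *column* is an integer vector $u=(u_{xz})$ of coefficients for one outcome level. A *template* with $s$ cutpoints is a list $S_0,\ldots,S_{2s+2}$ of finite nonempty sets of columns. A *split* divides the levels into consecutive blocks
$$B_0=\{0\},\quad B_1,\ldots,B_{2s+1},\quad B_{2s+2}=\{K-1\}.$$
Interior blocks may be empty, and each even-numbered block has at most one level. A *cutpoint formula* is a finite nonempty set of templates, with value
$$F(p)=\max_{\text{templates}}\ \max_{\text{splits}}\ \sum_b\sum_{y\in B_b}\ \max_{u\in S_b}\ \sum_{x,z}u_{xz}\,p_{xy\cdot z}.\tag{2}$$

This is one finite expression, defined for every $K$. The bounds of Section 2.1 have this form. The inner maximum also allows sums such as $\sum_y\max(p_{1y\cdot0},p_{1y\cdot1})$, which occur in instrumental variable bounds.

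Throughout, $F$ has $T$ templates, each with at most $s$ cutpoints. The integer $M\ge1$ bounds $|c|$ and the absolute values of the coefficients. We write $W$ for the total size of those sets $S_b$ that have more than one column. For (1) we may take $T=2$, $s=M=1$ and $W=0$.

## 3 Novel results

All proofs are in the supplementary materials.

### 3.1 Any number of arms

**Theorem 1.** *A cutpoint formula that is valid for every $K\le m+2$ is valid for every $K$.*

Validity can be checked one subject at a time, so Theorem 1 is elementary. Tightness depends on the whole population, but it too extends, up to a small error.

**Theorem 2.** *Suppose that a cutpoint formula $F$ is tight for every $K\le N$, and that*
$$n=\left\lfloor \frac{N-2}{m(1+mW)}\right\rfloor\ge1 .$$
*Then, for every $K$ and every compatible law $p$,*
$$0\le\Lambda(p)-F(p)\le\frac{(m+1)M\{2sm+2s\log(n+1)+\log T\}}{n}.$$

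The right side does not depend on $K$, on $p$, or on which patterns are permitted.

### 3.2 Two arms

Call a two-arm assumption *of equality type* if permission depends only on $(x_0,x_1)$, on whether $y_0=y_1$, and on which outcomes equal $0$ and which equal $K-1$. The exclusion, no defiers and drop-out assumptions of Section 2 are of this type. The estimand may still depend on the order of $y_0$ and $y_1$.

**Theorem 3.** *Let $m=2$.*

*(a) Put $P=8d^2$, $C=P(2M+1)$ and*
$$K_0=2+(1+6dC)\{2+T(2s+2)(2M+1)^P\}.$$
*Under any assumption, a cutpoint formula that is tight for every $K\le K_0$ is tight for every $K$.*

*(b) For every assumption of equality type and every estimand, some cutpoint formula is tight for every $K$. It can be computed from the assumption and the estimand.*

For a fixed $K$, tightness can be checked by finitely many linear programs; see Lemma 1. Part (a) therefore decides tightness for all $K$. By enumerating formulas, it also finds a tight cutpoint formula for any two-arm problem that has one.

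### 3.3 Five arms, and perfect trials with many treatments

**Theorem 4.** *No algorithm takes an assumption and decides whether the bound $L$ in (1) is tight for $\theta$ for every $K$. This holds in each of the following classes:*

*(a) studies with $m=5$ arms, where $d$ is part of the input;*

*(b) perfect trials, $d=1$, where $m$ is part of the input.*

*It holds even for assumptions that make no reference to the end levels and permit every pair of values $(y_0,y_1)$.*

In class (b), the input is simply a list of the rankings of the treatments that a subject may have. In neither class can a threshold like $K_0$ be computed from the assumption, since checking up to that threshold would decide the problem.

Theorem 4 rests on a translation between assumptions and sets of words. Fix a finite alphabet $\Sigma$ and an extra letter $\star$. A *word* is a sequence $a_0\cdots a_{\ell-1}$ whose last letter is $\star$ and whose other letters lie in $\Sigma$. A *rule* with $k$ slots is a condition on $k$ pairs, each a letter and a position, that depends only on the letters and on the ordering of the positions. The rule *accepts* a word if there is a random $k$-tuple of its positions that always obeys the rule and has every coordinate uniformly distributed.

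Given a rule $R$, define an assumption $\mathcal A_R$ on arms $0,\ldots,k$. The categories of $X$ are the letters, and $x_0=\star$. Three types of response are permitted:

1. $y_0<y_1$, and $(x_z,y_z)=(\star,y_1)$ for $z=1,\ldots,k$;
2. $y_0>y_1$, and $(x_z,y_z)=(a,y_1)$ for $z=1,\ldots,k$, for some $a\in\Sigma$;
3. $y_0\ge y_1$, and $(x_1,y_1),\ldots,(x_k,y_k)$ obey $R$.

**Result 1.** *If $R$ accepts every word of length at most $K$, then $L$ is tight for $K$ under $\mathcal A_R$. If $R$ rejects a word of length $K$, then $L$ is not tight for $K$.*

**Result 2.** *From any two-counter machine one can construct a rule with four slots that accepts every word if and only if the machine does not halt. Any rejected word has length at least two and has no two adjacent letters equal.*

## 4 Examples

**A bound that first fails at eight levels.** Take $\Sigma=\{1,\ldots,7\}$, and call the pairs $(1,2),\ldots,(6,7),(7,\star),(\star,1)$ legal. Define a rule on positions $(i,j,v)$ by two conditions:

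- $j>i$ unless $a_i=\star$;
- if $(a_i,a_j)$ is legal, then $v=i$ when $a_i\ne\star$, and $v\ne i$ when $a_i=\star$.

In a word of length $\ell$, the first condition gives $j-i\ge1$ except at the last position, where $j-i\ge1-\ell$. Uniform margins give $E(j-i)=0$, which forces equality throughout. Hence $j$ is the cyclic successor of $i$.

Suppose that some position forms an illegal pair with its successor. Let $v$ exchange that position with the last one and fix all others. This shows that the word is accepted. The only remaining word is $1234567\star$. There $v$ must fix seven positions and move the eighth, which is impossible.

By Result 1, in this four-arm study (1) is tight for every compatible law when $K\le7$, and is not tight when $K=8$. Any larger number can replace seven.

**A two-arm problem with no tight cutpoint formula.** Take $d=1$, assume no harm, $y_0\le y_1$, and let $c$ be the indicator of $y_0=y_1$. The inequality $1+y_0-y_1\le c$ is an equality on all responses $(y,y)$ and $(y,y+1)$. By Lemma 1, a tight formula must contain a linear expression with the same equalities. Its coefficients change by one at every level, so they are unbounded in $K$. The restriction in Theorem 3(b) therefore cannot simply be dropped.

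## 5 Discussion

For cutpoint formulas, a finite computation can establish validity for all $K$ and can certify tightness to any prescribed accuracy when the formula is in fact tight. It can establish exact tightness with two arms, but not in general with five.

The obstacle applies to proofs as well as programs. Apply Result 2 to a machine that searches for a contradiction in ZFC set theory. If ZFC is consistent, then (1) is tight for every $K$ under the resulting five-arm assumption, and by Gödel's second incompleteness theorem ZFC cannot prove this.

The results have limits. The constants in Theorem 3 are far too large for direct enumeration, so it does not certify a formula from $K\le7$. The assumptions built for Theorem 4 are artificial. They rule out a general method, but say nothing against solving a particular design. Exact tightness with three or four arms remains open, as does the problem for many arms when every pattern is permitted and the estimand and formula vary.

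## Supplementary materials

### S1 Duality and proof of Theorem 1

For a real array $f=(f_{xy\cdot z})$, put $f(r)=\sum_z f_{x_zy_z\cdot z}$. Then $E_\pi f(r)=\langle f,p\rangle$ whenever $\pi$ has margins $p$. Call $f$ *feasible* if $f(r)\le c(r)$ for every permitted $r$. It *touches* a permitted $r$ if $f(r)=c(r)$. The responses touched by a feasible array form its *contact set*.

A *term* of $F$ is an array obtained by choosing a template, a split, and a column of $S_b$ for each level in each block $B_b$. Thus $F(p)$ is the maximum of $\langle g,p\rangle$ over terms $g$.

Deleting interior levels and renumbering preserves the pattern of every surviving response. It takes feasible arrays to feasible arrays and terms to terms. Conversely, every term on the reduced scale extends to a term on the full scale. If the preceding retained level lies in block $b$, put each restored level in block $b$ when $b$ is odd, and in block $b+1$ when $b$ is even.

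**Lemma 1.**

*(a) $F$ is valid for $K$ if and only if all its terms are feasible.*

*(b) A valid $F$ is tight for $K$ if and only if, for each contact set, some term touches all its members.*

*(c) Suppose that $F$ is tight for every number of levels up to $N$. For any $K$, a subset of a contact set that uses at most $N-2$ interior levels is touched by a single term.*

*Proof.* (a) Feasibility gives validity by taking expectations. Conversely, let $p$ be the law of a single permitted response $r$. Then every term $g$ satisfies $g(r)\le F(p)\le\Lambda(p)\le c(r)$.

(b) Let $\pi$ be uniform on a nonempty contact set of $f$, with margins $p$. Then $E_\pi c=\langle f,p\rangle\le\Lambda(p)$, so $\pi$ is optimal. If $F$ is tight, some term $g$ has $E_\pi(c-g)=0$, and it touches the whole set. Conversely, linear programming duality shows that any optimal $\pi$ is supported in a contact set. A term touching that set attains $\Lambda(p)$.

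(c) Delete the unused interior levels, apply (b), and extend the resulting term. ∎

Whether a given set of responses lies in a contact set is a linear feasibility problem. Tightness for a fixed $K$ is therefore decidable.

To prove Theorem 1, suppose that a term $g$ has $g(r)>c(r)$ for a permitted $r$. Delete the interior levels that $r$ does not use. The violation remains, and at most $m+2$ levels are left. ∎

### S2 Proof of Theorem 2

Since $n\ge1$, we have $N\ge m+2$, so $F$ is valid for every $K$. Fix $K$ and $p$, and let $\pi$ attain $\Lambda(p)$. Its support lies in a contact set. All responses in this proof belong to that support.

*Choosing columns.* For a column $u$, write $u(r,y)=\sum_{z:y_z=y}u_{x_zz}$. Let $S$ be one of the sets in $F$. Call $u\in S$ *beaten at $y$* if $u'(r,y)>u(r,y)$ for some $u'\in S$ and some response $r$, and fix one such $r$ as a witness. Each level has at most $W$ witnesses.

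A term that selects its column at $y$ from $S$ and touches this witness cannot select $u$. Otherwise, replacing $u$ by $u'$ would give an infeasible term. Also, for each $r$, all columns of $S$ that are unbeaten at $y$ have the same value of $u(r,y)$.

Let $\sigma$ denote a template together with a split. Let $g_\sigma$ be a corresponding term that uses an unbeaten column wherever one is available. Say that $\sigma$ *covers* $r$ if one is available at every level of $r$ and $g_\sigma$ touches $r$. For a given $r$, this depends only on the template and on the blocks containing the levels of $r$.

Any $n$ responses, together with the witnesses at their levels, use at most $nm(1+mW)\le N-2$ levels. By Lemma 1(c), one term touches them all. Its columns at the levels of the $n$ responses are unbeaten. Hence any $n$ responses are covered by a common $\sigma$.

*Sampling.* Let $\epsilon$ be the minimum over $\sigma$ of the probability that $\sigma$ does not cover a response drawn from $\pi$. Put
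$$G(t)=m^{-1}\sum_z\mathrm{pr}\{Y(z)<t\}.$$
A split is determined by at most $2s$ half-integer boundaries $t_i$. Group the $\sigma$ by their template and the integers $\lfloor nG(t_i)\rfloor$. There are at most $T(n+1)^{2s}$ groups.

Within a group, each boundary varies over a range of $G$-mass less than $1/n$. A response has a level in one of these ranges with probability at most $2sm/n$. On all other responses, the members of the group agree about coverage. So the responses covered by no member of the group have probability at least $\epsilon-2sm/n$.

Now draw $n$ responses independently from $\pi$. Some $\sigma$ covers them all, and a union bound over the groups gives
$$1\le T(n+1)^{2s}\exp(2sm-n\epsilon).$$
For a $\sigma$ attaining $\epsilon$,
$$\Lambda(p)-F(p)\le E_\pi(c-g_\sigma)\le(m+1)M\epsilon .$$
The two displays prove the theorem. ∎

### S3 Proof of Theorem 3

Form a bipartite graph with vertices $(z,x,y)$, $z\in\{0,1\}$, and with the permitted responses as edges. Write an edge as $(u,v)$, with $u$ in arm $0$. An array is a function on the vertices. Call an edge *strict* if its ends have different levels. Strict edges have at most $P=8d^2$ patterns.

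We use the following *exchange property*: if strict edges $(u,v)$ and $(u',v')$ have the same pattern, then $(u,v')$ or $(u',v)$ has that pattern too. For a pattern with $y_0<y_1$, join the lower of $u,u'$ to the partner of the other. For $y_0>y_1$, use the higher.

Strict edges with the same pattern thus lie in one connected component. So at most $P$ components contain a strict edge. Call these *wide*. Every other component lies within one level and is called *narrow*.

To *shift* an array on a set of vertices is to add a constant on its arm-0 vertices and subtract that constant on its arm-1 vertices.

By Lemma 1(b), it suffices to consider a contact set $\Gamma$ that is maximal under inclusion. Let $f$ be its array. Then $\Gamma$ has the same components as the whole graph. Otherwise, some edge joins two components of $\Gamma$. Shift $f$ on one of them, in the direction that reduces the slack of that edge, until a new edge is first touched. This enlarges the contact set, a contradiction.

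**Part (a).** The formula is valid for every $K$ by Theorem 1.

*Step 1: a shortest path in $\Gamma$ has at most $3C$ strict edges.* Otherwise, take a subpath with exactly $3C+1$ strict edges. It uses at most $3C+2\le K_0-2$ levels, so a term $g$ touches it. Since $f$ touches it too, $f-g$ is constant on its arm-0 vertices.

Classify its strict edges by pattern and by the value of $g$ at the arm-0 end. There are at most $C$ classes, so one contains four edges. Let $(u,v)$ and $(u',v')$ be the first and last of them. Then $f(u)=f(u')$, and hence $f(v)=f(v')$. By the exchange property, $(u,v')$ or $(u',v)$ belongs to $\Gamma$. At least two edges separate the chosen edges, so this shortens the path, a contradiction.

*Step 2: a failure is visible on few levels.* Suppose that no term touches all of $\Gamma$. Choose a root in each wide component. For each assignment $w$ of integers in $[-M,M]$ to the roots, let $f^w$ be obtained by shifting $f$ on the wide components so that it takes those values.

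Fix a template and $w$. Call block $b$ *admissible* for level $y$ if some column in $S_b$, placed at $y$, does both of the following:

- it agrees with $f^w$ on the vertices at $y$ in wide components;
- it touches all edges of $\Gamma$ in narrow components at $y$.

No split is admissible at every level, since such a split would give a term touching all of $\Gamma$.

We claim that the end levels and at most $2s+2$ interior levels already exclude every split. This is clear if an end block is inadmissible for its level. Otherwise set $b_0=0$. For $y=1,\ldots,K-2$ in turn, let $b_y$ be the first interior block admissible for $y$ that is at least $b_{y-1}$, and is strictly larger if $b_{y-1}$ is even. This procedure must fail at some level.

Record the failing level and the at most $2s+1$ earlier levels at which $b_y$ increased. Consider a split that is admissible at all recorded levels. By induction, it puts each recorded level $y$ before the failure in a block at least $b_y$. It then has no admissible block for the failing level. This proves the claim.

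*Step 3: contradiction.* Let $J$ consist of the end levels and all recorded levels, over all templates and all $w$. Then
$$|J|\le2+T(2s+2)(2M+1)^P .$$
Take the edges of $\Gamma$ in narrow components at levels in $J$. For each vertex of a wide component at a level in $J$, add a shortest path in $\Gamma$ to its root. Each level has $2d$ vertices, so by Step 1 these edges use at most $|J|(1+6dC)\le K_0-2$ levels.

Some term $g$ therefore touches them all. Let $w$ be its values at the roots. The chosen paths force $g=f^w$ at every vertex of a wide component at a level in $J$. The split of $g$ is thus admissible throughout $J$, which contradicts Step 2.

**Part (b).** Here $M\ge1$ is an integer bound on $|c|$.

*Step 1: bounded coefficients suffice.* Let $(u,v),(u',v')$ be strict edges of $\Gamma$ with the same pattern. Under an assumption of equality type, $(u,v')$ is permitted unless $u$ and $v'$ have the same level. If it is permitted, then $f(u)+f(v')\le M$ and $f(u')+f(v')\ge-M$, so $f(u)-f(u')\le2M$.

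Suppose that three such edges had
$$f(u_1)>f(u_2)+2M>f(u_3)+4M .$$
Each of the pairs $(u_1,v_2)$, $(u_1,v_3)$ and $(u_2,v_3)$ would then lie within one level. So would $(u_2,v_2)$, which is strict. Hence, for each pattern, the values $f(u)$ lie in two intervals of length $2M$.

Put $h=f$ on arm $0$ and $h=-f$ on arm $1$. Along an edge of $\Gamma$, $h$ changes by an integer of absolute value at most $M$. Every vertex of a wide component is within $2d$ edges of $\Gamma$ from the arm-0 end of a strict edge of $\Gamma$. Its value of $h$ therefore lies in one of $2P$ intervals of length $(4d+2)M$. By connectedness, the range of $h$ on the component is at most
$$M_0=2P(4d+3)M .$$
The same bound holds on a narrow component, which has at most $2d$ vertices. Shift each component so that one of its vertices has value zero. This changes no $f(r)$ for permitted $r$, and makes $f$ an integer array with entries in $[-M_0,M_0]$.

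*Step 2: the array is a term of a valid template.* Mark the first and the last interior occurrence of each column of $f$. There are at most $s_0=2(2M_0+1)^{2d}$ marked levels. Build a template as follows. The end blocks and the other even blocks carry the single columns of $f$ at the end levels and the marked levels. Each odd block corresponds to a gap between these levels. It carries all columns whose first interior occurrence precedes the gap and whose last follows it. It also carries a padding column with every entry $-(M_0+M)$.

The array $f$ is a term of this template. Every other term $g$, on any number of levels, is feasible. Indeed, if a response meets a padding column, then $g(r)\le-M\le c(r)$. If it does not, the one or two columns that it meets also occur in $f$, in the same order and at the same end or interior positions. The required inequality then follows from the feasibility of $f$.

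Finally, let $F$ consist of all templates that have at most $s_0$ cutpoints, have entries at most $M_0+M$ in absolute value, and are valid for every $K$. This set is finite, and it is computable by Theorem 1. Steps 1 and 2 and Lemma 1(b) show that $F$ is tight for every $K$. ∎

### S4 Proof of Result 1

*A rejected word gives a gap.* Suppose that $R$ rejects $a_0\cdots a_{K-1}$. Give mass $1/K$ to each of the responses
$$y_0=i+1\pmod K,\qquad (x_z,y_z)=(a_i,i)\quad(z=1,\ldots,k),$$
for $i=0,\ldots,K-1$. The last has type 1 and the others have type 2. Both $Y(0)$ and $Y(1)$ are uniform, so $L(p)=0$.

A distribution with these margins and $\theta=0$ has $Y(1)\le Y(0)$, and hence $Y(1)=Y(0)$, almost surely. All its responses have type 3. Then $\{Y(1),\ldots,Y(k)\}$ is a random tuple showing that $R$ accepts the word, a contradiction. Since the minimum defining $\Lambda$ is attained, $\Lambda(p)>0$.

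*Acceptance gives tightness.* Suppose that $R$ accepts all words of length at most $K$, and let $\pi$ attain $\Lambda(p)$. If its support has no response of type 1, then $\Lambda(p)=L(p)=0$. Otherwise, among its responses of type 1, let $r'$ have the largest $y_0$, denoted $\alpha$, and let $r''$ have the smallest $y_1$, denoted $\beta$.

Suppose that for some $j$ with $\alpha<j\le\beta$, no response in the support has $y_1<j\le y_0$. Then the $j$th expression in (1) equals the probability of benefit under $\pi$, and we are done. We show that the remaining case is impossible.

Set $t_0=\alpha$. While $t_{h-1}<\beta$, choose a response $r^h$ in the support with
$$y_1^h\le t_{h-1}<y_0^h,$$
taking $y_0^h$ as large as possible, and set $t_h=y_0^h$. The process stops with $t_n\ge\beta$ for some $n\ge0$. Maximality gives $y_1^{h+1}>t_{h-1}\ge y_1^h$, so
$$y_1^1<\cdots<y_1^n<\beta .$$

Take a small mass $\epsilon$ from each of $r',r^1,\ldots,r^n,r''$, using two separate portions if $r'=r''$. Permute their arm-0 outcomes. Give $t_{h-1}$ to $r^h$, give $t_n$ to $r''$, and give the old arm-0 outcome of $r''$ to $r'$. All margins are preserved. The modified $r'$ still has type 1, and every other modified portion has $y_0\ge y_1$. Those $r^h$ that had type 3 still have it.

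The portions that remain are $r''$ and some $r^h$ that had type 2. Their pairs $(x_1,y_1)$ lie at distinct levels and spell a word of some length $\ell\le K$. Take a random tuple $(i_1,\ldots,i_k)$ showing that this word is accepted. Replace these portions by mass $\ell\epsilon$ of random responses, which take their arm-$z$ value from portion $i_z$ and their modified arm-0 value from portion $i_1$.

These responses have type 3, and uniformity preserves all margins. The probability of benefit has fallen by $\epsilon$, which contradicts the optimality of $\pi$. ∎

### S5 Proof of Result 2

A two-counter machine has finitely many locations, including a start and a halt, and finitely many moves between locations. A move adds one to a counter, subtracts one from a positive counter, or tests that a counter is zero. A *route* is a sequence of moves leading from start to halt, with the conditions on the counters ignored. It is *genuine* if all conditions hold when the counters start at zero. The machine halts if it has a genuine route. This property is undecidable (Minsky, 1967).

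*Audits.* Introduce five states: $(b,+)$ and $(b,-)$ for each counter $b$, and *off*. To each move attach the following weighted transitions, where $\delta_b$ is the change that the move makes in counter $b$:

- loops at $(b,+)$, $(b,-)$ and off, with weights $\delta_b$, $-\delta_b$ and $0$;
- if the move subtracts from $b$, a transition from $(b,-)$ to off, with weight $0$;
- if the move tests $b$, a transition from $(b,+)$ to off, with weight $-1$.

An *audit* of a route chooses one transition for each move, with matching states. It starts in a state other than off and ends in off. Its total weight is either minus the running total of a counter just before a subtraction, or the running total at a zero test minus one. Hence a route fails to be genuine exactly when it has an audit of nonnegative weight.

*Encoding.* For each location $q$, let the string $A_q$ consist of a *checkpoint* letter followed by five *state* letters, one for each state. For each move $e$, let the string $D_e$ list its transitions, one *transition* letter for each. All these letters are distinct, and they form $\Sigma$. A route with moves $e_1,\ldots,e_n$ and locations $q_0,\ldots,q_n$ is encoded as
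$$A_{q_0}D_{e_1}A_{q_1}\cdots D_{e_n}A_{q_n}\star .$$

Call an ordered pair of letters *legal* if the letters are consecutive within one of these strings, or if they form one of the following junctions:

- $A_qD_e$, where $e$ leaves $q$;
- $D_eA_q$, where $e$ enters $q$;
- $A_{\rm halt}\star$ or $\star A_{\rm start}$.

A word encodes a route exactly when all its cyclically adjacent pairs are legal.

*The rule.* A tuple $(i,j,u,v)$ must have $j>i$ unless $a_i=\star$. It must also satisfy at least one of these clauses.

1. The pair $(a_i,a_j)$ is illegal.
2. $a_i=\star$ and $v\ne i$.
3. $a_i$ is a checkpoint, $u>i$, $a_u$ is a checkpoint or $\star$, and $v=i$.
4. $a_i$ is a state or transition letter, and $u=v=i$.
5. $a_i$ is a checkpoint, $u=i$, and $a_v$ is a state letter.
6. $a_i=\star$, $a_u$ is a state letter other than off, and $v=i$.
7. $a_i$ is a state letter and $a_v$ is a checkpoint. Either $u>i$ and $a_u$ is a transition leaving that state, or the state is off and $a_u=\star$.
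8. $a_i$ is a transition, $u>i$, and $a_u$ is a letter for the state that it enters. If its weight is $0$, then $v=i$. If its weight is $-1$, then $a_v$ is a transition of weight $1$. If its weight is $1$, then either $v=i$ or $a_v$ is a transition of weight $-1$.

As in Section 4, uniform margins force $j$ to be the cyclic successor of $i$. To prove acceptance, it suffices to give $u$ and $v$ as permutations of the positions.

*Words that encode no route are accepted.* Choose a position that forms an illegal pair with its successor. Let $v$ exchange it with the last position and fix all others. Let $u$ cycle through the checkpoints and $\star$ in increasing order, and fix all other positions. Each position then satisfies one of clauses 1–4.

*Routes with an audit of nonnegative weight are accepted.* Let $u$ cycle from $\star$ through the state and transition letters of the audit, fixing all other positions. Let $v$ exchange each checkpoint with the audit's state letter in the same string. Let it also exchange each transition of weight $-1$ in the audit with a distinct transition of weight $1$ in the audit, and fix all other positions. Each position then satisfies one of clauses 4–8.

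*An accepted route has such an audit.* Scale the accepting distribution so that each position has mass one in each slot. Clause 1 never applies. Only clause 6 then allows $a_v=\star$. It therefore has mass one, and clause 2 has mass zero.

Now $a_u$ can be a checkpoint only if $a_i$ is one. These two events have equal mass, so they coincide. On this event $u\ge i$, and $u$ and $i$ have the same distribution, so $u=i$. Thus clause 3 has mass zero.

The arcs $i\to u$ with $u\ne i$ have equal inflow and outflow at every position, so they decompose into weighted directed cycles. Every arc points forward except those leaving $\star$. Each cycle therefore passes through $\star$, and the cycle weights sum to one. By clauses 6–8, each cycle alternates between matching state and transition letters, from a state other than off to off. In particular, it visits each of the $n+1$ strings $A_{q_t}$ at most once.

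Exactly the tuples of clause 7 have $a_v$ a checkpoint, so their mass is $n+1$. This mass is also the average number of state letters on a cycle. Hence every cycle visits all $n+1$ strings, and every cycle is an audit.

Finally, consider the arcs $i\to v$ and the set of positions holding transitions of weight $-1$. The mass leaving this set equals the average number of such transitions in an audit. The mass entering it comes only from clause 8 at transitions of weight $1$, so it is at most the average number of those. The two masses are equal. The average weight of an audit is therefore nonnegative, and some audit has nonnegative weight.

The rejected words are thus exactly the encodings of genuine routes. They have length at least two, and their adjacent letters differ. ∎

### S6 Proof of Theorem 4

**Part (a).** Take the rule of Result 2. By Result 1, $L$ is tight for every $K$ under the five-arm assumption $\mathcal A_R$ if and only if the machine does not halt.

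**Part (b).** We encode the letters by rankings. For each $z=1,\ldots,4$, add a treatment $(z,a)$ for every $a\in\Sigma$. Call $y_z$ together with the $y_{z,a}$ a *bundle* at level $y_z$. Give the bundle the letter $\star$ if all its outcomes are equal. Give it the letter $a$ if $y_{z,a}>y_z$ and its other outcomes equal $y_z$. Permit no other bundles, and define the three types of response as before, using these letters in place of $x_z$.

The tightness argument in S4 applies unchanged when whole bundles are moved. So $L$ is tight for every $K$ if the machine does not halt.

If it halts, take a rejected word and the population of S4. Give each bundle at level $i<K-1$ the raised outcome $y_{z,a_i}=i+1$. Any distribution on permitted responses with the same margins satisfies, for $1\le j\le K-1$,
$$\mathrm{pr}\{Y(z)<j\le Y(z,a)\}=\mathrm{pr}\{Y(z,a)\ge j\}-\mathrm{pr}\{Y(z)\ge j\}=K^{-1}\,1(a_{j-1}=a).$$

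Adjacent letters differ, so no bundle of positive probability has $y_z<j\le y_{z,a}$ for two consecutive values of $j$. It follows that bundles with letter $a_i$ carry the whole mass $1/K$ at each level $i<K-1$. At level $K-1$, only the letter $\star$ is possible. The margins thus force the same letters at the same levels as in S4, and the argument there gives $\Lambda(p)>L(p)=0$.

Neither construction refers to the end levels. Both permit every pair $(y_0,y_1)$, because the response with letter $\star$ and level $y_1$ in all four slots has type 1 when $y_0<y_1$, and has type 3, by clause 1, otherwise. ∎
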